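# Exact and adaptive empirical likelihood confidence regions for tail parameters, without choice of threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be i.i.d. observations whose upper tail is approximately Generalized Pareto. The usual confidence regions for the shape and the scale are valid only asymptotically, and only if the threshold makes an unknown bias negligible. This paper replaces that condition by a sign condition on the second order function $A$. If $A$ is monotone, we obtain a region for the penultimate shape and scale at any level. If $A$ is convex or concave in logarithmic scale, we obtain simultaneous bands for shape, scale and quantiles, which extend far beyond the sample and require no threshold, second order parameter or bound on the bias. The coverage is guaranteed for every $n$. At each individual distribution with bounded shape above $-1/2$, the size is within a constant factor of the smallest that any valid procedure can achieve. For slowly converging tails (normal, lognormal, Weibull), this factor tends to one.

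## 1. Introduction

In the Peaks Over Threshold method, a Generalized Pareto Distribution (GPD) with shape $\gamma$ and scale $\sigma_n$ is fitted to the $k$ excesses of a sample over a high threshold. Let $F$ be the underlying distribution function, $\bar F=1-F$ and $U(t)=F^{\leftarrow}(1-1/t)$. The error of the GPD approximation is governed by
$$A(t)=t\,\frac{U''(t)}{U'(t)}+1-\gamma .$$

Worms and Worms (2010) applied empirical likelihood to the estimating equations of Zhang (2007) and obtained confidence regions for $(\gamma,\sigma_n)$ when $\gamma>0$. They assume that $A$ tends to $0$ with constant sign, that $|A|$ is regularly varying with index $\rho\le 0$, and that
$$\sqrt k\,A(n/k)\to0. \tag{1}$$
They point to coverage accuracy and to sensitivity to $k$ as remaining difficulties. Conditions like (1) also underlie the intervals of Lu and Peng (2002) and the credible intervals of Dombry, Padoan and Rizzelli (2023). Such a condition involves the unknown $A$, says nothing for a given $n$, and excludes the best values of $k$. Belzile and Davison (2026) review the resulting problem of threshold choice.

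Several partial remedies are known. Drees and Kaufmann (1998) estimate the optimal $k$, and Liang and Nolde (2026) correct the empirical likelihood for bias. Sasaki and Wang (2024) obtain uniformly valid intervals from a bound on the bias, and the preprint arXiv:2612.08077 studies honest sets for $\gamma$ when the bias has an unknown exponent. These results are asymptotic. In classes defined by bounds on the bias, Carpentier and Kim (2014) showed that an interval cannot be both uniformly valid and adaptive unless part of the class is removed. Even adaptive point estimation then costs a power of $\log\log n$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015).

In this paper we show that these obstacles disappear when the sign assumption is placed on a derivative of $A$. The sign of the first derivative gives optimal regions for the shape and the scale inside the sample. The sign of the second gives optimal extrapolation beyond it. The usual continuous models satisfy both assumptions in their tails.

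Our tools come from shape constrained inference. Hengartner and Stark (1995) and Dümbgen (2003) invert goodness of fit tests over a shape class. Cai, Low and Xia (2013) obtained intervals which are optimal at each individual function for the value of a monotone or convex regression function, and Theorem 1 is a counterpart of their result for a value and a slope jointly. We use the empirical likelihood ratios of Berk and Jones (1979) and Owen (1995), with an additive penalty in the spirit of Dümbgen and Spokoiny (2001). Qualitative assumptions have been used for extrapolation by Lam and Mottet (2017), who bound tails with convex density, and by Pfister and Bühlmann (2024) in regression.

Two things are specific to the present work. The first is the choice of constraint, under which the bias visible in the data controls the bias at all higher levels. The second is that each candidate distribution is tested mainly at its own optimal threshold, which avoids any logarithmic loss.

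Section 2 describes the method and states the results, and Section 3 works out examples. The proofs are in Section 4, with two lemmas deferred to the Appendix.

## 2. Methodology and statement of the results

### 2.1. Notations and assumptions

Fix $n\ge2$, $\alpha\in(0,1)$ and a base level $s_0\ge0$, which may depend on $n$. For a distribution function $H$, let $V_H(s)=H^{\leftarrow}(1-e^{-s})$ be its quantile at *level* $s$.

Let $\mathcal F$ be the set of continuous $H$ such that $V_H'=e^{\varphi_H}$ on $(s_0,\infty)$, with $\varphi_H$ locally Lipschitz. Write $\xi_H=\varphi_H'$, taking the right derivative at a corner. With $t=e^s$, $u=V_F(s)$ and $\sigma_F=\bar F/F'$, we have
$$e^{\varphi_F(s)}=tU'(t)=\sigma_F(u),\qquad \xi_F(s)=\gamma+A(t)=\sigma_F'(u).$$
Thus $e^{\varphi_F}$ is the scale used by Worms and Worms, and $\xi_F$ is the penultimate shape (see Worms, 2002). The function $\xi_F$ is constant exactly when the tail is a GPD.

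We consider the following subclasses of $\mathcal F$.

* $H\in\mathcal M$ if $\xi_H$ is monotone on $(s_0,\infty)$, in either direction.
* For an integer $m\ge1$ and $\delta\ge0$, $H\in\mathcal C_{m,\delta}$ if $\varphi_H$ is $C^m$ and $\varphi_H^{(m)}$ is a primitive of $\kappa_H$ or of $-\kappa_H$, where $\kappa_H\ge0$ is right-continuous and $e^{\delta s}\kappa_H(s)$ is nonincreasing on $(s_0,\infty)$.

In short, $\kappa_H=|\xi_H^{(m)}|$. The main case is $\mathcal C_{1,0}$. When $A\to0$, membership in $\mathcal C_{1,0}$ means exactly that $s\mapsto A(e^s)$ is convex or concave.

For $M\ge2$, we call $F$ *$M$-regular* if $-1/2+1/M\le\xi_F\le M$ on $(s_0,\infty)$. This notion serves only to evaluate sizes. It plays no part in the construction of the regions or in their coverage.

A confidence set for a parameter is *honest* over a class if its coverage is at least $1-\alpha$ under every member of the class. A set $E$ of parameter values is *$\beta$-unavoidable at $F$* if every honest set $\mathcal S$ satisfies
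$$\mathbb P_F(y\in\mathcal S)\ge1-\alpha-\beta\quad\text{for all } y\in E .$$
By Fubini's theorem, the expected Lebesgue measure of $\mathcal S$ is then at least $(1-\alpha-\beta)|E|$. This holds even if $\mathcal S$ was designed with knowledge of $F$.

### 2.2. Confidence regions for the couple (shape, scale)

Let $X_{(1)}>\dots>X_{(n)}$ be the ordered sample, and $X_{(0)}=+\infty$. For integers $i,j\ge0$ with $(i+1)2^j<n$, the *cell*
$$I_{j,i}=\big[X_{((i+1)2^j)},\,X_{(i2^j)}\big)$$
contains $2^j$ observations. Given a candidate distribution $G$, the empirical log likelihood ratio for the equation $\sum_a p_a\mathbf 1\{X_a\in I_{j,i}\}=G(I_{j,i})$ is
$$l_{j,i}(G)=2n\,\mathrm{KL}\big(2^j/n,\;G(I_{j,i})\big),\qquad \mathrm{KL}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$
For $r\ge0$ and $h\ge1$, define
$$T(G;r,h)=\max_{j,i}\Big\{l_{j,i}(G)-|j-\log_2h|-|i-r2^{-j}|\Big\}.$$
This statistic concentrates on cells which contain about $h$ observations and lie near rank $r$.

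When the sample comes from $G$, the law of $T(G;r,h)$ is continuous and does not depend on $G$. Its $1-\alpha$ quantile $c_\alpha(r,h)$ is at most $2\log(34/\alpha)$ (Lemma 1). We say that $G$ is *accepted at $(r,h)$* if $T(G;r,h)\le c_\alpha(r,h)$.

Fix a level $s\ge s_0+1$ and let $k=ne^{-s}$. For $H\in\mathcal M$, set
$$\omega_H(b)=|\xi_H(s+b)-\xi_H(s-b)|,\qquad b_H=\sup\{b\in(0,1):\ kb^3\omega_H(b)^2\le1\}.$$
Let $\mathcal R_s$ be the set of $G\in\mathcal M$ which are accepted at $(k,1+kb_G)$. The confidence region for the shape and the log-scale is $\{(\xi_G(s),\varphi_G(s)):G\in\mathcal R_s\}$.

**Theorem 1.** *(i) For every $F\in\mathcal M$, $\mathbb P_F(F\in\mathcal R_s)=1-\alpha$. In particular the region is honest over $\mathcal M$.*

*For $\beta\in(0,1)$ and $M\ge2$, there is $C=C(\alpha,\beta,M)$ such that the following hold whenever $F\in\mathcal M$ is $M$-regular and $k\ge C$.*

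*(ii) With probability at least $1-\beta$, every $G\in\mathcal R_s$ satisfies*
$$|\xi_G(s)-\xi_F(s)|\le C(kb_F^3)^{-1/2},\qquad|\varphi_G(s)-\varphi_F(s)|\le C(kb_F)^{-1/2}.$$

*(iii) Over $\mathcal M$, some rectangle with sides $C^{-1}(kb_F^3)^{-1/2}$ and $C^{-1}(kb_F)^{-1/2}$ is $\beta$-unavoidable at $F$.*

No condition like (1) is needed. Suppose that $|\xi_F'|$ is of order $|a_n|=|A(n/k)|$ on $[s-1,s+1]$, as in the usual models with $\rho<0$. The two sides are then of order
$$k^{-1/2}\big(1+\sqrt k|a_n|\big)^{3/5}\quad\text{and}\quad k^{-1/2}\big(1+\sqrt k|a_n|\big)^{1/5}.$$
So the region has the classical order of size under (1). When (1) fails, it widens by the smallest possible order.

### 2.3. Confidence bands for the whole tail

Fix $m$ and $\delta$. Let $\varepsilon(s)=(e^s/n)^{1/2}$, which is the order of the sampling error at level $s$. For $H\in\mathcal C_{m,\delta}$, define the *critical level* and the *critical number of excesses* by
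$$s_H=\inf\{s>s_0:\ \kappa_H(s)\le\varepsilon(s)\},\qquad k_H=ne^{-s_H}.$$
Since $\kappa_H$ is nonincreasing,
$$\kappa_H\ge\varepsilon(s_H)\ \text{ on }(s_0,s_H),\qquad\kappa_H\le\varepsilon(s_H)\ \text{ on }(s_H,\infty).\tag2$$

Let $\mathcal R$ be the set of $G\in\mathcal C_{m,\delta}$ which are accepted at $(0,1+k_G)$. The bands are the ranges of $\xi_G(s)$, $\varphi_G(s)$ and $V_G(s)$ as $G$ runs through $\mathcal R$.

To describe their widths, let $q=m$ if $\delta=0$ and $q=m-1$ if $\delta>0$. Put
$$\varepsilon=\varepsilon(s_F)=k_F^{-1/2},\qquad d=s-s_F,\qquad d_1=\varepsilon^{-1/(q+1)},$$
$$W_1(s)=\frac{\varepsilon d^q}{q!},\qquad W_2(s)=\frac{\varepsilon d^{q+1}}{(q+1)!},\qquad W_3(s)=\int_{s_F}^sW_2\,dV_F .$$
The largest observation corresponds to $d\approx\log k_F$, whereas $d_1$ is a power of $k_F$. The range $d\le d_1$ therefore goes far beyond the sample.

**Theorem 2.** *(i) For every $F\in\mathcal C_{m,\delta}$, $\mathbb P_F(F\in\mathcal R)=1-\alpha$. In particular the three bands are honest simultaneously at all levels $s>s_0$.*

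*For $\beta\in(0,1)$ and $M\ge2$, there is $C=C(\alpha,\beta,M,m,\delta)$ such that the following hold whenever $F\in\mathcal C_{m,\delta}$ is $M$-regular and $k_F\ge C$.*

*(ii) With probability at least $1-\beta$, every $G\in\mathcal R$ satisfies $C^{-1}\le k_G/k_F\le C$ and*
$$|\xi_G(s)-\xi_F(s)|\le CW_1(s),\qquad|\varphi_G(s)-\varphi_F(s)|\le CW_2(s)\qquad\text{for all }d\ge1,$$
$$|V_G(s)-V_F(s)|\le CW_3(s)\qquad\text{for all }1\le d\le d_1 .$$

*(iii) Let $1\le d\le d_1$. Over $\mathcal C_{m,\delta}$, some intervals of lengths $W_1(s)/C$, $W_2(s)/C$ and $W_3(s)/C$ are $\beta$-unavoidable at $F$ for $\xi(s)$, $\varphi(s)$ and $V(s)$ respectively.*

A procedure which knows $F$ and treats one parameter at one level can thus gain only a constant factor over $\mathcal R$. In the case $\rho=0$, which is the least favourable for the classical theory, it gains nothing in length.

**Theorem 3.** *Let $\delta=0$, and let $s_0$ and an $M$-regular $F\in\mathcal C_{m,0}$ be fixed. Suppose that $\kappa_F>0$, and that $\xi_F(v)\to\gamma\ge0$ and $\kappa_F(v+1)/\kappa_F(v)\to1$ as $v\to\infty$. Let $s=s_n$ be such that $d\to\infty$ and $d/d_1\to0$. Then, for every $\eta\in(0,1)$:*

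*(i) with probability tending to one, the three bands have widths at most $(1+\eta)W_i(s)$, $i=1,2,3$, at level $s$;*

*(ii) for $n$ large, some intervals of lengths $(1-\eta)W_i(s)$ are $\eta$-unavoidable at $F$.*

The next result compares $\mathcal R$ with the region of Worms and Worms, whose diameter is of order $k^{-1/2}$. The gain comes from the observations below their threshold.

**Corollary 1.** *Let $m=1$ and $\delta=0$. Let $s_0$ and an $M$-regular $F\in\mathcal C_{1,0}$ be fixed, with $\gamma=\lim\xi_F$ and $|A|$ regularly varying. Let $u_n$ be thresholds such that $k=n\bar F(u_n)\to\infty$, $k/n\to0$ and (1) holds. Then, uniformly in $G\in\mathcal R$,*
$$\sigma_G'(u_n)=\gamma+o_{\mathbb P}(k^{-1/2}),\qquad\sigma_G(u_n)/\sigma_F(u_n)=1+o_{\mathbb P}(k^{-1/2}).$$

**Remark 1.** The upper bounds in Theorems 1 and 2 use only $|\xi_F|\le M$, so they apply to every real $\gamma$. For $m=1$, the distributions used in the lower bounds of Theorems 2 and 3 have convergent shape, so assuming a domain of attraction would not help. For $m\ge2$, optimality is claimed only over $\mathcal C_{m,\delta}$ itself.

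### 2.4. Confidence interval for $\gamma$

If $\delta>0$, every $G\in\mathcal C_{1,\delta}$ has a tail index $\gamma_G=\lim\xi_G$. Here $\delta$ plays the role of a lower bound for $|\rho|$.

**Corollary 2.** *Let $m=1$ and $\delta>0$. The convex hull of $\{\gamma_G:G\in\mathcal R\}$ is honest over $\mathcal C_{1,\delta}$. Under the conditions of Theorem 2, its length is at most $Ck_F^{-1/2}$ with probability at least $1-\beta$, and some interval of length $k_F^{-1/2}/C$ is $\beta$-unavoidable at $F$. If $s_0$ is fixed and $|A(t)|\sim at^{\rho}$ with $a>0$, then $k_F^{-1/2}\asymp n^{\rho/(1-2\rho)}$.*

This is the rate of Hall and Welsh (1984). It is attained here without knowing $\rho$ and without a $\log\log n$ factor.

Finally, monotonicity alone does not permit extrapolation, and $\delta>0$ cannot be dropped from Corollary 2.

**Proposition 1.** *Let $F$ be a GPD with shape $\gamma$.*

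*(i) If $s>s_0$, any upper confidence bound for $V(s)$ which is honest over $\mathcal M$ is infinite with $\mathbb P_F$-probability at least $1-\alpha-ne^{-s}$.*

*(ii) Consider a confidence set for the tail index which is honest over the members of $\bigcap_m\mathcal C_{m,0}$ with convergent shape. It contains any given real number with $\mathbb P_F$-probability at least $1-\alpha$.*

## 3. Examples

### 3.1. Scope of the assumptions

For the Burr distribution $\bar F(x)=(1+x^\tau)^{-\lambda}$ and the Weibull distribution $\bar F(x)=\exp(-x^\tau)$, we have respectively
$$A(e^s)=\frac{1-\tau}{\lambda\tau}\sum_{i\ge1}e^{-is/\lambda},\qquad A(e^s)=\frac{1/\tau-1}{s}.$$
Both distributions belong to $\mathcal M$ and to every $\mathcal C_{m,0}$, for any $s_0$.

For a general statement, recall that a Hardy field is a field of germs at infinity which is closed under differentiation. Its elements are eventually monotone. The functions built from $\exp$, $\log$ and algebraic operations form such a field, and a primitive of any element can be adjoined (Rosenlicht, 1983).

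Suppose that $A\to0$ and that $\bar F$ lies in a Hardy field. The derivatives of $\xi_F$, viewed as functions of $u$, are $(\sigma_F\,d/du)^j\sigma_F'$ and lie in the same field. Hence they are eventually monotone, and they tend to $0$ because $\xi_F$ converges. So $F\in\mathcal M\cap\mathcal C_{m,0}$ once $s_0$ is large enough. This covers the Fréchet, Student, log-gamma, gamma, normal and lognormal distributions.

With the single choice $s_0=\log\log n$, the bands therefore have coverage at least $1-\alpha$ for each such $F$ and all large $n$. The only cost is that $k_F$ is capped at $n/\log n$. In the rest of this section, $s_0$ is fixed and large enough.

### 3.2. Widths of the bands

Take $m=1$ and $\delta=0$. The four models simulated by Worms and Worms give the following orders. The last column is the relative width of the band for the quantile $U(n^a)$, for any fixed $a\ge1$.

| Model | $A(t)$ | $k_F$ | Relative width |
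|---|---|---|---|
| Burr$(1,1)$ | $0$ | $n$ | $n^{-1/2}\log^2n$ |
| Burr$(2,2)$ | $\sim-t^{-1/2}/4$ | $n^{1/2}$ | $n^{-1/4}\log^2n$ |
| Fréchet$(1)$ | $\sim-t^{-2}/6$ | $n^{4/5}$ | $n^{-2/5}\log^2n$ |
| Fréchet$(1/4)$ | $\sim-3t^{-1}/8$ | $n^{2/3}$ | $n^{-1/3}\log^2n$ |

A GPD fit at the optimal threshold has an error of the same order, with $\log n$ in place of $\log^2n$. By Theorem 2(iii), the extra logarithm is the price of honesty when nothing is known about $\rho$. It disappears when $\delta>0$.

For the normal distribution, $\xi_F(s)\sim-1/(2s)$, so that $\varepsilon\sim\frac12m!\,(\log n)^{-m-1}$ and Theorem 3 applies. At the quantile $U(n)$ we have $d\sim2(m+1)\log\log n$, and the optimal width in units of the local scale is equivalent to $\varepsilon d^{m+2}/(m+2)!$. For $m=1$ this is
$$\frac{16}{3}\,\frac{(\log\log n)^3}{(\log n)^2},$$
and larger $m$ give any negative power of $\log n$. In comparison, condition (1) forces $k^{-1/2}\gg1/\log n$.

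## 4. Proofs

We begin with Theorem 2, whose method also gives the other results. Part (i) of Theorems 1 and 2 follows from Lemma 1, because the point $(r,h)$ at which $F$ is tested is not random.

Throughout, $C$ denotes constants which depend only on $\alpha,\beta,M,m,\delta$. Set $c=2\log(34/\min(\alpha,\beta))$. Every accepted $G$ has statistic at most $c$. The upper bounds are proved on the event where the statistic of $F$ is also at most $c$, which has probability at least $1-\beta$. On this event the arguments are deterministic.

For the lower bounds, $F^\psi$ denotes the distribution with quantile function
$$V_F(s)+\int_{s_0}^{s\vee s_0}(e^{\psi}-1)\,e^{\varphi_F}\,dv .$$
Its log-scale is $\varphi_F+\psi$. We write $\mathrm{TV}(F,G)$ for the total variation distance between the laws of the two $n$-samples. If $G$ belongs to the class and $\mathrm{TV}(F,G)\le\beta$, then the value of any parameter at $G$ is $\beta$-unavoidable at $F$.

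### 4.1. Proof of Theorem 2

The following proposition, proved in Section 4.2, says that two accepted distributions nearly agree somewhere in every interval of levels which is not too short.

**Proposition 2.** *Let $F,G\in\mathcal F$ with $|\xi_F|\le M$, and suppose that $T(H;r_H,h_H)\le c$ for $H=F,G$. Let $J=[v-w,v+w]\subset[s_0,\infty)$ with $0<w\le1$. Put $N=ne^{-v}$ and*
$$\tau^2=1+\max_{H=F,G}\left(\Big|\log\frac{Nw}{h_H}\Big|+\frac{|N-r_H|}{Nw}\right).$$
*There is $C_0=C_0(c,M)$ such that, if*
$$C_0\,\tau^2\log(e/w)\le Nw^2,\tag3$$
*then the interior of $J$ contains points $v_1,v_2$ with*
$$|\varphi_G(v_1)-\varphi_F(v_1)|\le\frac{C_0\tau}{\sqrt{Nw}},\qquad|V_G(v_2)-V_F(v_2)|\le\frac{C_0\tau}{\sqrt{Nw}}\,e^{\varphi_F(v_2)}.$$

Let $w_0(x)=e^{-\delta x}$ and $w_{i+1}(x)=\int_0^xw_i$. Then $w_i(x)\le x^i$, and
$$w_m(x)\asymp x^q,\qquad w_{m+1}(x)\asymp x^{q+1}\qquad(x\ge1).\tag4$$

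#### 4.1.1. Proof of (ii)

Let $G\in\mathcal R$ and $\psi=\varphi_G-\varphi_F$.

*Step 1: comparison on a unit interval.* For $t\ge s_0$, set
$$\tau_t^2=1+\max_{H=F,G}\Big|\log\frac{ne^{-t}}{1+k_H}\Big|,$$
and suppose that $ne^{-t}\ge C\tau_t^2$. Cut $[t,t+1]$ into $2m+3$ equal intervals, and apply Proposition 2 to those of odd rank. This gives $m+2$ points of $(t,t+1)$, at mutual distances at least $1/(2m+3)$, at which $|\psi|\le C\tau_t\varepsilon(t)$.

The divided difference of $\psi$ at these points equals $\int\psi^{(m+1)}B/(m+1)!$, where the B-spline $B$ is a probability density on $(t,t+1)$. Hence
$$\Big|\int\varphi_G^{(m+1)}B-\int\varphi_F^{(m+1)}B\Big|\le C\tau_t\,\varepsilon(t).\tag5$$

*Step 2: the critical levels are close.* Take $t=\min(s_F,s_G)$ and $D=|s_F-s_G|$. Then $ne^{-t}=\max(k_F,k_G)$, and
$$\tau_t^2\le C\big(1+\min\{D,\log(ne^{-t})\}\big).$$
So Step 1 applies as soon as $k_F$ is large enough.

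By (2), one of $\kappa_F,\kappa_G$ is at most $\varepsilon(t)$ on $(t,t+1)$. Each $\varphi_H^{(m+1)}$ has constant sign, so (5) shows that $\int\kappa_HB\le C\tau_t\varepsilon(t)$ for both. By monotonicity,
$$\kappa_H(t+1)\le C\sqrt{1+D}\;\varepsilon(t),\qquad H=F,G.\tag6$$

If $D>1$, the distribution $H$ with $s_H=t+D$ also satisfies $\kappa_H(t+1)\ge e^{D/2}\varepsilon(t)$, by (2). Thus $e^D\le C(1+D)$. In all cases $D\le C$, which is the statement on $k_G/k_F$.

*Step 3: extrapolation.* By (6) and the monotonicity of $e^{\delta v}\kappa_H(v)$,
$$|\psi^{(m+1)}(v)|\le C\varepsilon\,e^{-\delta(v-s_F)}\qquad(v\ge s_F+1).\tag7$$

Apply Step 1 with $t=s_F+1$, for which we now know that $\tau_t\le C$. By (7), the Taylor polynomial of degree $m$ of $\psi$ at $s_F+1$ is $O(\varepsilon)$ at $m+2$ well separated points. Its coefficients are therefore $O(\varepsilon)$:
$$|\psi^{(i)}(s_F+1)|\le C\varepsilon,\qquad 0\le i\le m.\tag8$$
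Taylor's formula with (4), (7) and (8) gives $|\psi'|\le CW_1$ and $|\psi|\le CW_2$ for $d\ge1$.

For $1\le d\le d_1$ we have $W_2\le1$, so $|V_G'-V_F'|=|e^\psi-1|V_F'\le CW_2V_F'$. Together with the second inequality of Proposition 2, used inside $[s_F+1,s_F+2]$, this yields
$$|V_G(s_F+1)-V_F(s_F+1)|\le C\varepsilon\,e^{\varphi_F(s_F+1)}\le CW_3(s_F+1).\tag9$$
Integrating from $s_F+1$ to $s$ completes the proof of (ii).

#### 4.1.2. Proof of (iii)

We give a slightly more general construction, which will be reused for Theorem 3. Assume that $\varphi_F^{(m+1)}=+\kappa_F$. In the other case, change the sign of the perturbations below.

Let $s_F\le t<s_F+d_1$. Put $\lambda=\varepsilon$ if $t=s_F$, and $\lambda=\kappa_F(t)$ otherwise. By (2) and the definition of the class, $\lambda\le\varepsilon$ and
$$\kappa_F(v)\ge\lambda e^{-\delta(v-t)}\ \ (s_0<v<t),\qquad\kappa_F(v)\le\lambda e^{-\delta(v-t)}\ \ (v>t).\tag{10}$$
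For $z\in[0,1]$, let $\psi_z$ be the $C^m$ function which vanishes on $(-\infty,t]$ and satisfies
$$\psi_z^{(m+1)}(v)=z\lambda e^{-\delta(v-t)}\mathbf 1\{v<s_F+d_1\}-\kappa_F(v)\qquad(v>t).$$

For $\theta\in(0,1]$, let $G_z=F^{\theta\psi_z}$. Beyond $t$, the function $e^{\delta(v-t)}\kappa_{G_z}(v)$ is a convex combination of two nonincreasing functions with values in $[0,\lambda]$. By (10), $G_z\in\mathcal C_{m,\delta}$. Moreover,
$$|\psi_z'(v)|\le\varepsilon w_m(v-t),\qquad|\psi_z(v)|\le\varepsilon w_{m+1}(v-t)\qquad(v\ge t),\tag{11}$$
$$\psi_1(v)-\psi_0(v)=\lambda w_{m+1}(v-t)\qquad(t\le v\le s_F+d_1).\tag{12}$$

Let $\tilde\psi_z$ equal $\psi_z$ up to level $s_F+d_1$ and be constant afterwards. By (4) and (11), $|\tilde\psi_z'|\le C/d_1\le1/(2M)$ for $k_F$ large, and
$$n\int\tilde\psi_z^2\,e^{-v}dv\le Cn\varepsilon^2e^{-t}=Ce^{-(t-s_F)}.$$
The distributions $G_z$ and $F^{\theta\tilde\psi_z}$ have the same quantiles up to level $s_F+d_1$. Their samples can therefore be coupled so as to differ with probability at most $k_Fe^{-d_1}$. Lemma 2 now gives
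$$\mathrm{TV}(F,G_z)\le C\theta e^{-(t-s_F)/2}+k_Fe^{-d_1}.\tag{13}$$

Take $t=s_F$ and a small constant $\theta$. Since $d_1$ is a positive power of $k_F$, the right side of (13) is at most $\beta$ for $k_F$ large.

Let $1\le d\le d_1$. As $z$ runs through $[0,1]$, (4) and (12) show that $\xi_{G_z}(s)$ and $\varphi_{G_z}(s)$ fill intervals of lengths at least $W_1(s)/C$ and $W_2(s)/C$. Since $|\psi_z|\le C$ on $[s_F,s]$, the quantile $V_{G_z}(s)$ fills an interval of length
$$\Big|\int_{s_F}^s(e^{\theta\psi_1}-e^{\theta\psi_0})\,dV_F\Big|\ge\frac\varepsilon C\int_{s_F}^sw_{m+1}(v-s_F)\,dV_F(v)\ge\frac{W_3(s)}{C}.$$
The last inequality uses (4) on $[s_F+1,s]$, and the fact that $V_F'$ varies by a bounded factor on $[s_F,s_F+1]$. ∎

### 4.2. Proof of Proposition 2

In this proof the constants $C$ depend only on $c$ and $M$, and $C_0$ is chosen large in terms of them. Let $H$ be $F$ or $G$. Since $\mathrm{KL}(x,y)\ge(\sqrt x-\sqrt y)^2$, we have
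$$|nH(I_{j,i})-2^j|\le2\sqrt{2^j\,l_{j,i}(H)}\qquad\text{whenever }l_{j,i}(H)\le2^j.\tag{14}$$

Choose $j$ with $Nw/16<2^j\le Nw/8$. By (3), $j\ge0$. Let $a'$ be the largest multiple of $2^j$ not exceeding $N$, and write $a=a'-2^j=i2^j$. Then
$$N(1-w/4)\le a<a'\le N<n .$$
The penalty of the cell $I_{j,i}$ in $T(H;r_H,h_H)$ is at most $C\tau^2$, so $l_{j,i}(H)\le C\tau^2$.

The binary expansion of $a$ splits $[X_{(a)},\infty)$ into cells $I_{j',i'}$ of distinct sizes $2^{j'}\in[2^j,N]$, with $0\le a2^{-j'}-i'\le2$. The penalty of each exceeds that of $I_{j,i}$ by at most $j'-j+2$. Put $L=\tau^2\log(e/w)$. Since $2^{j'-j}\le16/w$, all these cells have $l_{j',i'}(H)\le CL$, and $CL\le2^j$ by (3).

Write $R_a^H=n\bar H(X_{(a)})$. Applying (14) and summing a geometric series, we obtain
$$|R^H_a-a|+|R^H_{a'}-a'|\le C\sqrt{NL},\qquad|R^H_{a'}-R^H_a-2^j|\le C\tau2^{j/2}.\tag{15}$$
By (3), the first bound is at most $Nw/8$. Hence the interval
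$$J_H=\big[\log(n/R^H_{a'}),\ \log(n/R^H_a)\big]$$
lies in the interior of $J$.

Let $\zeta=\tau/\sqrt{Nw}$. It is small by (3), and $\sqrt{L/N}\le\zeta$ because $\log(e/w)\le1/w$. By (15), the endpoints of $J_F$ and $J_G$ differ by $O(\zeta)$. Their lengths are $\log\big(1+(R^H_{a'}-R^H_a)/R^H_a\big)$, and so have ratio $1+O(\zeta)$.

For both distributions, $V_H$ maps $J_H$ onto $[X_{(a')},X_{(a)}]$. Since $\varphi_F$ is $M$-Lipschitz, an affine change of variable gives
$$\int_{J_G}e^{\varphi_G}=X_{(a)}-X_{(a')}=\int_{J_F}e^{\varphi_F}=e^{O(\zeta)}\int_{J_G}e^{\varphi_F}.$$
The mean value theorem provides $v_1\in J_G$ with $|\varphi_G(v_1)-\varphi_F(v_1)|\le C\zeta$.

Finally, let $v_2$ and $v_2'$ be the right endpoints of $J_G$ and $J_F$. Then $V_G(v_2)=V_F(v_2')$ and $|v_2-v_2'|\le C\zeta$, which gives the second inequality. ∎

### 4.3. Proof of Theorem 1

Write $\mu(b)=(kb^3)^{-1/2}$. Since $\omega_H$ is nondecreasing,
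$$\omega_H\le\mu(b_H)\ \text{ on }(0,b_H),\qquad\omega_H\ge\mu(b_H)\ \text{ on }(b_H,1).\tag{16}$$

#### 4.3.1. Proof of (ii)

Let $G\in\mathcal R_s$, $\psi=\varphi_G-\varphi_F$, $b=\max(b_F,b_G)$ and $b'=\min(b_F,b_G)$. As $\omega_F\le2M$, we have $b\ge k^{-1/3}/C$.

Consider any interval $J\subset[s-b,s+b]$ of length $b/6$. In Proposition 2 we then have $N\asymp k$, $|N-k|\le Ckb$ and
$$\tau^2\le C\bar\tau^2,\qquad\text{where }\ \bar\tau^2=1+\min\{\log(b/b'),\log k\}.$$
Condition (3) holds for $k$ large, since its left side is $O(\log^2k)$ and its right side is at least $k^{1/3}/C$. So each such $J$ contains a point where $|\psi|\le C\bar\tau b\mu(b)$.

Take one such point in $[s+b/2,s+2b/3]$ and one in $[s+5b/6,s+b]$. Let $\xi_H^+$ be the average of $\xi_H$ between them, and define $\xi_H^-$ in the same way on the left of $s$. Then $|\xi_G^\pm-\xi_F^\pm|\le C\bar\tau\mu(b)$.

For the distribution $H$ with $b_H=b$, (16) gives $|\xi_H^+-\xi_H^-|\le\mu(b)$. For both distributions, monotonicity places $\xi_H$ between $\xi_H^-$ and $\xi_H^+$ on $[s-b/2,s+b/2]$. Hence all values of $\xi_F$ and $\xi_G$ on this interval are within $C\bar\tau\mu(b)$ of one another.

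If $b'<b/2$, (16) now gives $\mu(b')\le C\bar\tau\mu(b)$, so that
$$(b/b')^3\le C\big(1+\log(b/b')\big).$$
In all cases, therefore, $b/b'\le C$ and $\bar\tau\le C$. It follows that $|\psi'|\le C\mu(b)$ on $[s-b/2,s+b/2]$. One more interval $J$, centred at $s$, gives $|\psi(s)|\le Cb\mu(b)$. Since $b\ge b_F$, this proves (ii).

#### 4.3.2. Proof of (iii)

Assume that $\xi_F$ is nondecreasing, the other case following by a change of sign. Write $b=b_F$ and $\mu=\mu(b_F)$. We construct three functions $\psi$ such that:

* $\varphi_F+\psi$ is convex, $|\psi'|\le C$ and $n\int\psi^2e^{-v}dv\le C$;
* the three points $\big(\psi'(s)/\mu,\ \psi(s)/(b\mu)\big)$ form a triangle of diameter at most $C$ and area at least $1/C$.

This suffices. The first property is stable under convex combinations. For any such combination $\psi$ and a small constant $\theta$, we have $F^{\theta\psi}\in\mathcal M$, and $\mathrm{TV}(F,F^{\theta\psi})\le\beta$ by Lemma 2. The triangle contains a square of side $1/C$ with sides parallel to the axes, which gives the rectangle.

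If $b\ge1/8$, take the functions $0$, $k^{-1/2}(v-s+1)_+$ and $k^{-1/2}(v-s+1/2)_+$.

If $b<1/8$, let $r=2b$. By (16), the measure $d\xi_F$ has mass at least $\mu$ on $(s-r,s+r]$, and in particular $\mu\le2M$. Let $\nu\le d\xi_F$ be a measure of mass $\mu$ on this interval, with barycentre $s+zr$, $|z|\le1$.

For $(x,y)=(2,2)$, $(2,4)$ and $(4,2)$, put $p=(y-z)/(x+y)$. Let $\nu_{x,y}$ have mass $p\mu$ at $s-xr$ and mass $(1-p)\mu$ at $s+yr$. It has the same mass and barycentre as $\nu$. Therefore
$$\psi(v)=\int(v-t)_+\,(\nu_{x,y}-\nu)(dt)$$
vanishes outside $[s-4r,s+4r]$ and satisfies $|\psi'|\le\mu$. Also $\varphi_F+\psi$ is convex, and $n\int\psi^2e^{-v}dv\le Ckb^3\mu^2=C$.

Up to a translation which does not depend on $(x,y)$, the point $\big(\psi'(s)/\mu,\psi(s)/(r\mu)\big)$ equals $(p,xp)$. The three points span a bounded triangle of area $(4-z^2)/72\ge1/24$. ∎

### 4.4. Proof of Theorem 3

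Assume again that $\varphi_F^{(m+1)}=+\kappa_F$. Since $\kappa_F>0$, we have $s_F\to\infty$. Since $\xi_F$ is bounded, $\kappa_F\to0$. By (2) and the assumption on $\kappa_F$,
$$\kappa_F(s_F+x)/\varepsilon\to1\quad\text{locally uniformly in }x,\tag{17}$$
and hence $k_F\to\infty$.

Moreover $\varphi_F(s_F+x)-\varphi_F(s_F)\to\gamma x$ locally uniformly. As $\gamma\ge0$ and $d\to\infty$, this gives $W_3(s)/(\varepsilon e^{\varphi_F(s_F)})\to\infty$. Splitting the next integral at a large fixed value of $v-s_F$, we deduce that
$$\varepsilon e^{\varphi_F(s_F)}+\varepsilon\int_{s_F}^s(1+v-s_F)^m\,dV_F(v)=o(W_3(s)).\tag{18}$$

*Proof of (i).* Work on the event used in Section 4.1.1, with $\beta$ arbitrary. Apply (5) with $t=s_F-L$, where $L>1$ is fixed. Since $k_G\asymp k_F$, its right side is at most $C\sqrt L\,e^{-L/2}\varepsilon$.

Take $L$ large and then $n$ large. By (17), every $G\in\mathcal R$ satisfies $\varphi_G^{(m+1)}=+\kappa_G$, and $\kappa_G\le(1+\eta/2)\varepsilon$ on $[s_F,\infty)$.

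Let $P$ be the Taylor polynomial of degree $m$ of $\varphi_F$ at $s_F+1$. By (8), for $v\ge s_F+1$,
$$-C\varepsilon(v-s_F)^m\le\varphi_G(v)-P(v)\le(1+\eta/2)W_2(v)+C\varepsilon(v-s_F)^m.$$
The same inequalities hold for $\xi_G-P'$, with $W_1$ and the exponent $m-1$. Since $d\to\infty$, this proves the claim for the first two bands.

Since $d/d_1\to0$, both bounds on $\varphi_G$ equal $\varphi_F+o(1)$ uniformly on $[s_F+1,s]$. Exponentiating, integrating, and using (9) and (18) gives the claim for the third band.

*Proof of (ii).* Use the family $G_z$ of Section 4.1.2 with $\theta=1$ and $t=s_F+L$. By (13), $\mathrm{TV}(F,G_z)\le\eta$ for $L$ large and then $n$ large. By (17), $\lambda\sim\varepsilon$. By (11) and (12), we have $\psi_z=o(1)$ uniformly on $[t,s]$, and
$$\psi_1(v)-\psi_0(v)=\frac{\lambda(v-t)^{m+1}}{(m+1)!}.$$
So the three parameters fill intervals of lengths $(1+o(1))W_i(s)$, where (18) is used for $i=3$. ∎

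### 4.5. Proofs of the corollaries and of Proposition 1

When $m=1$ and $\xi_F\to\gamma$, we have $|A(e^v)|=\int_v^\infty\kappa_F$. Therefore, for $v>s_0+1$,
$$|A(e^v)|-|A(e^{v+1})|\le\kappa_F(v)\le|A(e^{v-1})|.\tag{19}$$

*Proof of Corollary 1.* Let $s=\log(n/k)$. By (1), (19) and regular variation, $\kappa_F(s-L)=o(\varepsilon(s-L))$ for every fixed $L$. Hence $d\to\infty$.

As $\varepsilon=k^{-1/2}e^{-d/2}$, we have $d+1\le d_1$ eventually, and $W_1(s+1)+W_2(s+1)=o(k^{-1/2})$. Regularity gives
$$W_3(s+1)\le C\varepsilon d^3e^{(1/2-1/M)d}\,e^{\varphi_F(s)}=o(k^{-1/2})\,e^{\varphi_F(s)}.$$
On the event of Theorem 2(ii), every $G\in\mathcal R$ therefore satisfies $V_G(s')=u_n$ for some $s'=s+o(k^{-1/2})$. Then, uniformly in $G$,
$$\xi_G(s')=\xi_F(s)+o(k^{-1/2}),\qquad\varphi_G(s')=\varphi_F(s)+o(k^{-1/2}).$$
Finally $\xi_F(s)-\gamma=o(k^{-1/2})$ by (1), and $\beta$ is arbitrary. ∎

*Proof of Corollary 2.* Here $q=0$, so the upper bound follows by letting $s\to\infty$ in Theorem 2(ii). In Section 4.1.2, the indices $\gamma_{G_z}$ fill an interval of length $\theta\varepsilon w_1(d_1)\ge\varepsilon/C$. If $|A(t)|\sim at^\rho$, then $\rho\le-\delta$, and (19) gives $\kappa_F(v)\asymp e^{\rho v}$. Hence $k_F\asymp n^{-2\rho/(1-2\rho)}$. ∎

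*Proof of Proposition 1.* (i) Let $s_0<t<s$ and $G=F^\psi$ with $\psi(v)=a(v-t)_+$. Then $G\in\mathcal M$, $\mathrm{TV}(F,G)\le ne^{-t}$, and $V_G(s)\to\infty$ as $a\to\infty$. Let $a\to\infty$ and then $t\uparrow s$.

(ii) For real $a$ and $\eta>0$, let $G$ have the same quantile and scale as $F$ at level $0$, and shape $\gamma+a(1-e^{-\eta v})$. It belongs to every $\mathcal C_{m,0}$ and has tail index $\gamma+a$. As $\eta\to0$, its density converges to that of $F$ in the interior of the support of $F$. By Scheffé's lemma, $\mathrm{TV}(F,G)\to0$. ∎

## 5. Conclusion

Sign conditions on the derivatives of the second order function are enough to obtain confidence regions for tail parameters which are valid at every sample size. Monotonicity gives optimal regions for the shape and the scale inside the sample. Convexity or concavity gives optimal bands beyond it, together with a confidence set for the critical number of excesses. An interval for $\gamma$ itself requires in addition a lower bound on $|\rho|$, and then adapts to the true $\rho$ at no cost in rate.

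Three limitations should be noted. Like any basis for extrapolation, the sign condition cannot be checked beyond the data, although an empty $\mathcal R$ rejects it at level $\alpha$. Outside Theorem 3 the constants have not been optimized, and we make no claim about widths at moderate sample sizes. Lastly, computing the bands requires an optimization over a shape class, whose numerical treatment is not studied here.

## 6. Appendix

**Lemma 1.** *If the sample has the continuous distribution $F$, the law of $T(F;r,h)$ has no atom and does not depend on $F$. Moreover $\mathbb P_F(T(F;r,h)>x)\le34e^{-x/2}$ for $x\ge0$.*

*Proof.* The $\bar F(X_{(a)})$ are uniform order statistics, so the law is free of $F$. Each $F(I_{j,i})$ is distributed as the $2^j$-th smallest of $n$ uniform variables. Hence no $l_{j,i}(F)$ has an atom, and neither has $T$.

Let $S$ be binomial with parameters $n$ and $p$. Then $\mathbb P(F(I_{j,i})\le p)=\mathbb P(S\ge2^j)$ and $\mathbb P(F(I_{j,i})\ge p)\le\mathbb P(S\le2^j)$. By Chernoff's inequality, the first probability for $p<2^j/n$ and the second for $p>2^j/n$ are at most $\exp(-n\mathrm{KL}(2^j/n,p))$. Thus $\mathbb P(l_{j,i}(F)>x)\le2e^{-x/2}$.

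For every real $y$, $\sum_{i\in\mathbb Z}e^{-|i-y|/2}\le\coth(1/4)$. A union bound concludes, since $2\coth^2(1/4)<34$. ∎

**Lemma 2.** *Let $F\in\mathcal F$ be $M$-regular, and let $\psi$ be Lipschitz on $(s_0,\infty)$ with $|\psi'|\le1/(2M)$. Then, for a constant $C$ depending only on $M$,*
$$\mathrm{TV}(F,F^\psi)^2\le C\,n\int_{s_0}^\infty\psi(v)^2e^{-v}\,dv .$$

*Proof.* For $\theta\in[0,1]$, let $V_\theta$ be the quantile function of $F^{\theta\psi}$, and $\varphi_\theta=\varphi_F+\theta\psi$. Then $-1/2+1/(2M)\le\varphi_\theta'\le M+1$. These distributions coincide below $x_0=V_F(s_0+)$.

For $x>x_0$, the density is $f_\theta(x)=e^{-s-\varphi_\theta(s)}$, where $s$ solves $V_\theta(s)=x$, and it is $0$ if there is no solution. By implicit differentiation,
$$|\partial_\theta s|=\Big|\int_{s_0}^s\psi(v)\,e^{\varphi_\theta(v)-\varphi_\theta(s)}dv\Big|\le Q(s):=\int_{s_0}^s|\psi(v)|\,e^{(\frac12-\frac1{2M})(s-v)}dv .$$
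So $\theta\mapsto f_\theta(x)$ is locally Lipschitz where it is positive, with
$$|\partial_\theta\log f_\theta(x)|\le|\psi(s)|+(M+2)Q(s).$$

At the boundary of this set of $\theta$, we have $s\to\infty$ and hence $f_\theta(x)\to0$. Therefore $|\sqrt{f_1}-\sqrt{f_0}|\le\int_0^1|\partial_\theta\sqrt{f_\theta}|\,d\theta$, and the Cauchy–Schwarz inequality gives
$$\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2dx\le\frac14\int_{s_0}^\infty\big(|\psi|+(M+2)Q\big)^2e^{-s}\,ds .$$

The function $e^{-s/2}Q(s)$ is the convolution of $e^{-v/2}|\psi(v)|\mathbf 1_{v>s_0}$ with $e^{-v/(2M)}\mathbf 1_{v>0}$. By Young's inequality, $\int Q^2e^{-s}\le4M^2\int\psi^2e^{-s}$. It remains to use $\mathrm{TV}(F,F^\psi)^2\le n\int(\sqrt{f_1}-\sqrt{f_0})^2$. ∎
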